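# Optimal discrepancy exponents for fully random mixed-integer two-stage stochastic programs with bounded support

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well the polyhedral discrepancy alone controls a mixed-integer two-stage program with random costs and right-hand sides. We assume fixed rational recourse, relatively complete recourse, dual feasibility, a compact first-stage set, and distributions on a polytope in $\mathbb R^s$. Let $\rho$ be the number of random factors in the costs of the *continuous* recourse variables or in the right-hand side, whichever is smaller. The optimal value is Lipschitz if $\rho\le1$ or $s\le2$, and Lipschitz up to a logarithm if $s=3$. Otherwise it is Hölder with exponent $\max\{1/\rho,\,2/(s-1)\}$, which improves to $\max\{2/(\rho+1),\,4/(s+1)\}$ at distributions with bounded density. Both exponents are optimal for every such pair $(\rho,s)$. For separable second stages with at most one integer variable per block, this variable being binary, we find the exact modulus of continuity of the expected costs. It depends on the number and the signs of the principal curvatures of the surfaces along which the binary decisions switch.

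**Key words** Stochastic programming – mixed-integer recourse – random costs – stability – discrepancy – oscillatory integral

## 1 Introduction

Polyhedral discrepancies serve as criteria for scenario reduction in mixed-integer stochastic programming [7]. Their use rests on estimates that turn a small discrepancy into a small error of the optimal value. We ask what the best such estimate is, and which features of the model determine it.

Consider a mixed-integer two-stage program

$$\min\Big\{\int_\Xi f_0(x,\xi)P(d\xi):x\in X\Big\},\tag{1}$$

where $X$ is compact and $\Xi\subset\mathbb R^s$ is a polytope. The integrand and the standing assumptions are given in Section 3. Let $v(P)$ and $S(P)$ be the optimal value and the solution set, and put

$$\Delta(P,Q):=\sup_{x\in X}\Big|\int_\Xi f_0(x,\xi)(P-Q)(d\xi)\Big|.$$

Every $x\in S(Q)$ is $2\Delta(P,Q)$-optimal for $P$. With the growth function $\psi_P$ of [13] and the closed unit ball $\mathbb B$, one has

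$$|v(P)-v(Q)|\le\Delta(P,Q),\qquad S(Q)\subseteq S(P)+\psi_P^{-1}(2\Delta(P,Q))\mathbb B.\tag{2}$$

The polyhedral discrepancy $\alpha(P,Q)=\alpha_{\mathrm{ph}_k}(P,Q)$ is the supremum of $|P(B)-Q(B)|$ over polyhedra $B\subseteq\Xi$ with at most $k$ faces. We fix any $k$ for which all simplices in $\Xi$ are included. Römisch and Vigerske [13], extending work of Schultz [14] to random costs, bound $\Delta$ by a metric $\zeta_{2,\mathrm{ph}_k}$ whose test functions are Lipschitz on polyhedra. For bounded $\Xi$ they obtain

$$\Delta(P,Q)\le C\,\zeta_{2,\mathrm{ph}_k}(P,Q)\le C'\alpha(P,Q)^{1/(s+1)}.\tag{3}$$

A Lipschitz estimate is known for pure integer recourse with random right-hand side only [14]. Later work treats convex approximations under random costs [1] and stability under problem-dependent transport costs [12]. For Lipschitz integrands, the discrepancy of boxes gives the exponent $1/s$ (see [10]). We know of no sharp version of (3) for the fully random model. No comparison of the two metrics in (3) can give an exponent above $2/(s+1)$ (Remark 1).

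Our approach is to work with the integrand itself. Its jumps lie on hyperplanes and cause no loss. The loss comes from its kinks: when prices and right-hand sides vary together, the optimal integer decision changes along quadrics.

Section 2 estimates integrals of functions with such kinks. Section 3 derives the exponents stated in the abstract (Theorem 1) and proves their optimality (Corollary 1). In particular, with $\bar m\ge1$ continuous recourse variables the exponent $1/\bar m$ is valid whatever the dimension $s$ and the number of integer variables.

Theorem 2 gives the exact modulus of $\Delta$ for each separable model with at most one binary and no other integer variable per block. For example, suppose one may either pay a random flat fee or buy random quantities of $\rho\ge2$ goods at random prices, with all $2\rho+1$ parameters ranging over $[0,1]$. Then the worst error at discrepancy $t$ has the order $t^{1/\rho}/|\log t|$.

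## 2 Integrals of minima of quadratic functions

A *quadratic* is a polynomial of degree at most two. A *cell* is a set defined by finitely many weak or strict affine inequalities. For a compactly supported finite signed measure $\mu$ put

$$[\mu]:=\sup\{|\mu(S)|:S\text{ a closed simplex of any dimension}\}.$$

In this section $M$ bounds the number of given functions and the number of inequalities of any given cell. The constants $C$ depend only on $M$ and the dimensions. All cells that we construct have at most $C$ inequalities. We write $\|\psi\|_{BV}$ for the sum of the supremum norm and the variation of $\psi$.

The first lemma uses the principle behind Koksma–Hlawka inequalities, namely writing a function as a superposition of indicators (cf. [3,11]).

**Lemma 1** *Let $B\subseteq\mathbb R^s$ be a cell.*

*(i) If the $\ell_i$ are affine, then $|\int_B\prod_i\psi_i(\ell_i)\,d\mu|\le C[\mu]\prod_i\|\psi_i\|_{BV}$, where the $i$-th norm is taken on an interval containing $\ell_i(B)$. In particular, $|\mu(B)|\le C[\mu]$.*

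*(ii) If $B$ is bounded and $p$ is a quadratic, then $|\int_Bp\,d\mu|\le C[\mu]\sup_B|p|$.*

*(iii) If $\varphi\in C_c^\infty(\mathbb R^s)$, then $|\int\varphi\,d\mu|\le C[\mu]\,\|\partial_1\cdots\partial_s\varphi\|_{L^1}$.*

*Proof* Intersect $B$ with a simplex containing the support of $\mu$. The result is a union of relatively open faces of its closure. Barycentric subdivision splits it into at most $C$ relatively open simplices, whose indicators are alternating sums of indicators of closed simplices. Hence $|\mu(B)|\le C[\mu]$.

For (i), write each $\psi_i$ as a difference of nonnegative monotone functions, and write these as integrals of the indicators of their superlevel sets.

For (ii), John's theorem gives affine coordinates on $\operatorname{aff}B$ in which the closure of $B$ lies between the centred balls of radii $1/s$ and $1$. In these coordinates the coefficients of $p$ are at most $C\sup_B|p|$. Apply (i) to each monomial.

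Part (iii) follows from $\varphi(\xi)=\int\partial_1\cdots\partial_s\varphi(\eta)\mathbb 1_{\{\xi\ge\eta\}}d\eta$. □

The same subdivision shows that $\alpha(P,Q)$ and $[P-Q]$ are equivalent on $\mathcal P(\Xi)$, with constants depending on $k$ and $\Xi$.

We also need projective images. Let $\Theta=(\ell_1,\dots,\ell_j)/\ell_0$, with affine $\ell_i$, be bounded on a bounded cell $B$ on which $\ell_0>0$. Preimages of simplices in $B$ are cells. Thus, for every quadratic $p$, the image measure satisfies

$$[\Theta_\#(p\mathbb 1_B\mu)]\le C[\mu]\sup_B|p|.\tag{4}$$

We use the following facts on a semialgebraic set $A$ in a cube of side $R$ [15, Chapters 4 and 5]. Their constants depend only on the ambient dimension and on the number and degrees of the defining polynomials.

- $A$ has at most $C$ connected components.
- Two points of one component are joined in $A$ by a curve of length at most $CR$.
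- $A$ meets at most $C(R/\delta)^{\dim A}$ cubes of a grid of mesh $\delta\le R$.

**Proposition 1** *Let $F=\min_jg_j$, where the $g_j$ are quadratics with coefficients bounded by $M$. Let $P,Q$ be nonnegative measures on $[-M,M]^s$ of mass at most $M$, with $[P-Q]\le t$. For a cell $B$ put $J:=|\int_BF\,d(P-Q)|$. Consider two cases:*

*(a) $\xi=(a,b)\in\mathbb R^\rho\times\mathbb R^{s-\rho}$ with $\rho\ge1$, every $g_j(a,\cdot)$ is affine, and $\kappa:=\rho$;*

*(b) $s\ge2$ and $\kappa:=(s-1)/2$.*

*In both cases, for every integer $l\ge0$,*

$$J\le C\Big(t\sum_{i=0}^l4^{i(\kappa-1)}+4^{-l}\Big).$$

*If $P$ has a density bounded by $M$, the last term may be replaced by $16^{-l}$. In case (a) with $\rho=1$ one has $J\le Ct$.*

*Proof* Say that a function has $N$ *pieces* if it is a quadratic on each of $N$ disjoint cells and vanishes elsewhere. We construct functions $U_l,E_l$ on $[-M,M]^s$ with

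$$0\le U_l-F\le E_l\le C4^{-l},\qquad\int E_l\,d\xi\le C16^{-l},\tag{5}$$

such that $U_0$ has at most $C$ pieces, while $U_{l+1}-U_l$ and $E_l$ have at most $C4^{l\kappa}$ pieces.

This suffices for the first two assertions. Indeed,

$$J\le\Big|\int_BU_l\,d(P-Q)\Big|+\Big|\int_BE_l\,d(P-Q)\Big|+2\int_BE_l\,dP.$$

Write $U_l$ as a telescoping sum, apply Lemma 1(ii) to every piece in the first two terms, and use (5) for the last term.

*Case (a).* Subtracting $C\|a\|^2$ from all $g_j$ changes $J$ by at most $Ct$. So we may assume that every $g_j(\cdot,b)$ is concave. Partition $[-M,M]^\rho$ into cubes of side $\delta=2M4^{-l}$. On a cube with centre $a^0$, let $j(b)$ be the smallest index minimizing $g_j(a^0,b)$, and set

$$U_l(a,b):=g_{j(b)}(a,b),$$

$$E_l(a,b):=\sum_{i=1}^\rho\big(2F(a^0,b)-F(a^0+\rho\delta e_i,b)-F(a^0-\rho\delta e_i,b)\big).$$

Both functions have at most $C$ pieces over each cube, because the $g_j$ are affine in $b$.

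Fix $b$, and let $\ell$ be the affine function tangent to $g_{j(b)}(\cdot,b)$ at $a^0$. Then $\ell-F(\cdot,b)$ is convex, nonnegative, and at least $U_l-F$ on the cube. The cube lies in the convex hull of the points $a^0\pm\rho\delta e_i$. The values of $\ell-F(\cdot,b)$ at these points sum to $E_l$. Hence $U_l-F\le E_l$.

Local Lipschitz continuity of $F$ gives $E_l\le C\delta$. Along a row of cubes in direction $e_i$, the $i$-th summand of $E_l$ telescopes to at most $2\rho$ terms of size $C\delta$. There are at most $C\delta^{1-\rho}$ such rows, so $\int E_l\,d\xi\le C\delta^2$. This proves (5).

For $\rho=1$ we use instead

$$F(a,b)=F(-M,b)+\int_{-M}^M\mathbb 1_{\{a>\tau\}}\,\partial_a^+F(\tau,b)\,d\tau.$$

The right derivative is the minimum of $\partial_ag_j(\tau,b)$ over the indices active at $(\tau,b)$. For each $\tau$ the integrand is therefore bounded by $C$ and has at most $C$ pieces, as does $F(-M,\cdot)$. Lemma 1(ii) and Fubini's theorem give $J\le Ct$.

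*Case (b).* We enclose the kinks in thin slabs, as in the polyhedral approximation of convex bodies [6]. Delete repeated $g_j$ and those that majorize another one on $\mathbb R^s$. Then each difference $G=g_i-g_j$, $i\ne j$, takes both signs. Its zero set $Z$ has dimension $s-1$. The set $\Sigma:=\{G=0,\nabla G=0\}$ is empty or an affine subspace of dimension at most $s-2$.

Use the grid of mesh $\delta=2M2^{-l}$. At most $C\delta^{1-s}$ of its closed cubes $K$ meet $Z$. If $K$ meets $\Sigma$, we mark all of $K$. On such cubes $|G|\le C\delta^2$, and their total volume is at most $C\delta^2$.

For any other $K$, the normal $\mathbf n=\nabla G/\|\nabla G\|$ is continuous on $Z\cap K$. For each component $A$ of $Z\cap K$, choose $\xi_A\in A$ and put $o_A:=\sum_i\operatorname{osc}_A\mathbf n_i$. Integration along curves in $A$ of length at most $C\delta$ shows that $A$ lies in the slab

$$\{\xi\in K:|\langle\mathbf n(\xi_A),\xi-\xi_A\rangle|\le C\delta o_A\}.$$

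We mark this slab. Its volume is at most $C\delta^so_A$. Since $\nabla G$ is Lipschitz, we have $\|\nabla G(\xi_A)\|\,o_A\le C\delta$. Taylor's formula thus gives $|G|\le C\delta^2$ on the slab.

For all but finitely many $\tau$, the semialgebraic set $\{\xi\in Z\setminus\Sigma:\mathbf n_i(\xi)=\tau\}$ has dimension at most $s-2$. Therefore

$$\sum_{K,A}o_A=\sum_i\int_{-1}^1\#\{(K,A):\tau\in\mathbf n_i(A)\}\,d\tau\le C\delta^{2-s}.$$

So the sets marked for all the differences $G$ have total volume at most $C\delta^2$.

Make the cubes disjoint by assigning common faces to one of them. Cut each cube into cells along the boundary hyperplanes of its slabs. Put $E_l:=C\delta^2$ on the marked cells and $E_l:=0$ elsewhere. On each cell put $U_l:=g_i$, where $g_i$ is minimal at some point of that cell.

For $j\ne i$, either the cell is marked for $g_i-g_j$, or this difference has no zero in the cell and is negative there. This gives (5). On cubes meeting none of the sets $Z$ we have $U_{l+1}=U_l=F$ and $E_l=0$. This gives the required numbers of pieces. □

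A single kink admits a sharper analysis. For integers $0\le2\nu\le n$ write $w=(a,b,u)\in\mathbb R^\nu\times\mathbb R^\nu\times\mathbb R^{n-2\nu}$. For $z\in\mathbb R$ and $\lambda\ge2$ set

$$\Gamma(w):=\langle a,b\rangle+\|u\|^2,\qquad H(z,w):=z-\Gamma(w),\qquad\Lambda(\lambda):=\frac{\lambda^{n/2}}{(\log\lambda)^\nu}.\tag{6}$$

The following stationary phase estimate is uniform in the shape of the domain. It is proved in the appendix.

**Proposition 2** *For every polytope $\Pi\subseteq[-M,M]^n$ with at most $M$ facets, every affine $\ell$, and every real $\lambda\ne0$,*

$$\Big|\int_\Pi e^{\mathrm i(\lambda\Gamma(w)+\ell(w))}dw\Big|\le C|\lambda|^{-n/2}\log^\nu(2+|\lambda|).$$

Part (ii) of the next result uses thin perturbations with vanishing moments. Flat perturbations of this kind appear in lower bounds for sliced Wasserstein distances [4,9].

**Proposition 3** *(i) Let $P,Q$ be nonnegative measures on $[-M,M]^{n+1}$ of mass at most $M$, with $[P-Q]\le t$. Put $J:=|\int|H|\,d(P-Q)|$. If $n\le2$, then $J\le Ct$. If $n\ge3$, then*

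$$J\le\frac C\lambda\Big(t\Lambda(\lambda)+\int\frac{dP}{1+\lambda^2H^2}\Big)\qquad(\lambda\ge2).$$

*(ii) Let $n\ge3$, $n'\ge0$, and let $K\subset\mathbb R^n\times\mathbb R^{n'}$ be a cube. For $\lambda\ge2$ there is a signed measure $\mu_\lambda$ on $\{(z,w,w'):(w,w')\in K,\ |H(z,w)|\le1/\lambda\}$ that annihilates all quadratics and satisfies*

$$\int|H|\,d\mu_\lambda=\frac1\lambda,\qquad[\mu_\lambda]\le\frac{C_K}{\Lambda(\lambda)}.$$

*Its total variation is at most $C_K$, and it has a density bounded by $C_K\lambda$.*

*Proof* (i) Let $\mu=P-Q$, and define

$$\beta(w):=e^{-\|u\|^2}\prod_{i=1}^\nu\operatorname{sgn}(a_ib_i)e^{-|a_i|-|b_i|},\qquad(\mathcal A\psi)(y):=\int\psi(y+\Gamma(w))\beta(w)\,dw.$$

Then

$$(\mathcal A\psi)(H(z,w))=\int\psi\big(z-\Gamma(w)+\Gamma(w-w^0)\big)\,\beta(w-w^0)\,dw^0.$$

For fixed $w^0$, the argument of $\psi$ is affine in $(z,w)$. Moreover, $\beta(w-w^0)$ is a product of univariate functions whose $BV$ norms on $[-M,M]$ are at most $Ce^{-|w_i^0|}$. Lemma 1(i) yields

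$$\Big|\int(\mathcal A\psi)(H)\,d\mu\Big|\le Ct\|\psi\|_{BV}.\tag{7}$$

The operator $\mathcal A$ multiplies $e^{\mathrm i\tau y}$ by

$$\sigma(\tau)=\Big(\frac\pi{1-\mathrm i\tau}\Big)^{n/2-\nu}\Big(4\mathrm i\int_0^\infty\frac{\tau a}{1+\tau^2a^2}\,e^{-a}da\Big)^\nu.$$

For $|\tau|\ge1$ the last integral has absolute value of order $\log(2|\tau|)/|\tau|$. Its integrand has constant sign, and applying $\tau\partial_\tau$ once or twice multiplies the integrand by a bounded factor. Hence $|\tau^l(1/\sigma)^{(l)}(\tau)|\le C\Lambda(2|\tau|)$ for $l\le2$ and $|\tau|\ge1$.

Let $j\ge1$ and $\phi(y)=\int\gamma(\tau)e^{\mathrm i2^j\tau y}d\tau$, where $\gamma$ is smooth and supported in $1/2\le|\tau|\le2$. Replacing $\gamma(\tau)$ by $\gamma(\tau)/\sigma(2^j\tau)$ gives a function $\psi$ with $\mathcal A\psi=\phi$. The $BV$ norm on $\mathbb R$ is invariant under dilations. Two integrations by parts therefore give $\|\psi\|_{BV}\le C\Lambda(2^j)\|\gamma\|_{C^2}$. By (7),

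$$\Big|\int\phi(H)\,d\mu\Big|\le Ct\Lambda(2^j)\|\gamma\|_{C^2}.\tag{8}$$

Choose a smooth even $\chi$ supported in $1/2\le|\tau|\le2$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}\tau)=1$ for $\tau\ne0$. Inserting this partition into $\pi|y|=\int(1-\cos\tau y)\tau^{-2}d\tau$ gives

$$|y|=f(y)+\sum_{j\ge1}2^{-j}\phi_0(2^jy),\qquad\phi_0(y):=-\frac1\pi\int\chi(\tau)\tau^{-2}e^{\mathrm i\tau y}d\tau,$$

where $f$ is smooth. By Lemma 1(iii), applied after a cutoff, $f(H)$ contributes at most $Ct$ to $J$. By (8), the $j$-th term contributes at most $Ct2^{-j}\Lambda(2^j)$. For $n\le1$ these bounds are summable.

Let $n\ge3$. The terms with $2^j\le\lambda$ contribute at most $Ct\Lambda(\lambda)/\lambda$. The remaining series is bounded pointwise by $Ck_\lambda(y)/\lambda$, where

$$k_\lambda(y):=\frac1{1+\lambda^2y^2}=\frac1{2\lambda}\int e^{-|\tau|/\lambda}e^{\mathrm i\tau y}d\tau.$$

Decompose $k_\lambda$ by the same partition. Each derivative of its low-frequency part is bounded uniformly in $\lambda$. Its $j$-th part has $\|\gamma\|_{C^2}\le C\theta_je^{-\theta_j/4}$, where $\theta_j=2^j/\lambda$. Summing (8) gives $|\int k_\lambda(H)\,d\mu|\le Ct\Lambda(\lambda)$. Thus

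$$\int k_\lambda(H)\,d(P+Q)\le2\int k_\lambda(H)\,dP+Ct\Lambda(\lambda),$$

which proves the assertion for $n\ge3$.

For $n=2$ and $\nu=1$, apply the last assertion of Proposition 1 to $\min\{H,-H\}$. For $n=2$ and $\nu=0$, we have $(\mathcal A\psi)(y)=\pi\int_0^\infty\psi(y+\tau)e^{-\tau}d\tau$. Take a compactly supported $f$ that is smooth off zero and equals $|y|$ on $H([-M,M]^3)$. Then $f=\mathcal A((f-f')/\pi)$, and (7) applies.

(ii) Take $\varphi\in C_c^\infty(-1,1)$ with $\varphi^{(2n)}(0)=1/(2\operatorname{vol}K)$, and put $\Psi:=\varphi^{(2n+1)}$. Let $\mu_\lambda$ have the density

$$\lambda\Psi'(\lambda H(z,w))\,\mathbb 1_K(w,w').$$

We have $\int y^i\Psi'(y)\,dy=0$ for $i\le2$ and $\int|y|\Psi'(y)\,dy=2\varphi^{(2n)}(0)$. Integration in $z$ gives all assertions except the discrepancy bound.

Lower-dimensional simplices are null sets. For a full-dimensional simplex $S$, integration in $z$ expresses $\mu_\lambda(S)$ as a signed sum, over the nonvertical facets, of integrals

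$$\int_\Pi\Psi\big(\lambda(\ell(w,w')-\Gamma(w))\big)\,dw\,dw'.$$

Here $\ell$ is affine, and $\Pi$ is the projection of the facet intersected with $K$. Fix $w'$, and apply Fourier inversion and Proposition 2. Each integral is then bounded in absolute value by

$$C_K\int|\hat\Psi(\tau)|\,|\lambda\tau|^{-n/2}\log^\nu(2+\lambda|\tau|)\,d\tau\le C_K/\Lambda(\lambda),$$

because $\hat\Psi$ decays rapidly and is $O(|\tau|^{2n+1})$ at zero. □

## 3 Discrepancy stability of mixed-integer two-stage stochastic programs

Let $X\subset\mathbb R^m$ be nonempty and compact, and let $\Xi\subset\mathbb R^s$ be a polytope with nonempty interior. The integrand in (1) is

$$f_0(x,\xi)=\langle c,x\rangle+\Phi(q(\xi),h(\xi)-T(\xi)x),$$

$$\Phi(u,t):=\inf\{\langle u_1,y\rangle+\langle u_2,\bar y\rangle:Wy+\bar W\bar y\le t,\ y\in\mathbb Z^{\hat m},\ \bar y\in\mathbb R^{\bar m}\},\tag{9}$$

where $t\in\mathbb R^r$ and the maps $q=(q_1,q_2)$, $h$, $T$ are affine. We adopt the conditions of [13]:

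**(B1)** $W$ and $\bar W$ are rational.

**(B2)** The program in (9) is feasible for $t=h(\xi)-T(\xi)x$ whenever $(x,\xi)\in X\times\Xi$.

**(B3)** For each $\xi\in\Xi$ some $z\in\mathbb R^r_-$ satisfies $W^\top z=q_1(\xi)$ and $\bar W^\top z=q_2(\xi)$.

By the rank of an affine map we mean the rank of its linear part. Define

$$\rho:=\min\Big\{\operatorname{rank}q_2(\cdot),\ \max_{x\in X}\operatorname{rank}\big(h(\cdot)-T(\cdot)x\big)\Big\},\qquad d:=\min\{2\rho,\,s-1\}.$$

Thus $\rho\le\min\{\bar m,r,s\}$. The costs $q_1$ of the integer variables do not enter $\rho$.

**Lemma 2** *Assume (B1)–(B3). There is $M$ such that, for each $x\in X$, the set $\Xi$ has a partition into at most $M$ cells with at most $M$ inequalities each. On each cell, $f_0(x,\cdot)$ is the minimum of at most $M$ quadratics of the form*

$$\langle c,x\rangle+\langle q_1(\xi),y\rangle+\langle q_2(\xi),D(h(\xi)-T(\xi)x-Wy)\rangle,\tag{10}$$

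*with at most one quadratic for each integer vector $y$ feasible on the cell. Their coefficients are bounded by $M$.*

*Proof* The linear relaxation of (9) has an optimal solution of norm at most $C\|t\|$. By the proximity theorem of [2,5] (see [13, Lemma 4]), a mixed-integer optimum lies within a distance of it that depends only on $(W,\bar W)$. Since the right-hand sides are bounded, $y$ may be restricted to a fixed finite set $Y$.

For each maximal linearly independent set $I$ of rows of $\bar W$, choose a matrix $D_I$ with $\bar W_ID_It=t_I$ for all $t$. Fix $y\in Y$ and put $t=h(\xi)-T(\xi)x-Wy$. By (B3), the remaining linear program is solvable whenever it is feasible. It then has an optimal basis, that is, a set $I$ with

$$\bar WD_It\le t,\qquad q_2(\xi)\in\bar W_I^\top\mathbb R_-^I.$$

For any such $I$ its value is $\langle q_2(\xi),D_It\rangle$. These conditions are finite systems of affine inequalities in $\xi$. Partition $\Xi$ by the signs of all the affine functions that occur, over all $y$ and $I$. □

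**Theorem 1** *Assume (B1)–(B3), with $X$ compact and $\Xi$ a polytope as above. There is $L>0$ such that, for all $P\ne Q$ in $\mathcal P(\Xi)$ and $\alpha=\alpha(P,Q)$,*

$$\Delta(P,Q)\le L\cdot\begin{cases}\alpha,&\rho\le1\text{ or }s\le2,\\ \alpha\log(e/\alpha),&\rho\ge2,\ s=3,\\ \alpha^{2/d},&\rho\ge2,\ s\ge4.\end{cases}$$

*In the last case, if $P$ has a bounded density, then $\Delta(P,Q)\le L_P\,\alpha^{4/(d+2)}$ for all $Q\in\mathcal P(\Xi)$. These bounds pass to optimal values and solution sets by (2).*

*Proof* Fix $x$. Choose orthonormal coordinates $\xi=(a,b)$, with $a\in\mathbb R^{\max\{\rho,1\}}$, such that $q_2(\xi)$ or $h(\xi)-T(\xi)x$ depends on $a$ only. Every function (10) is then affine in $b$. Proposition 1 applies on each cell of Lemma 2, with $t=C\alpha$ and constants independent of $x$.

For $\rho\le1$ use its last assertion. Otherwise use whichever of the cases (a) and (b) has $\kappa=d/2$. For $s=2$ let $l\to\infty$. For $s=3$ take $4^{-l}$ of order $\alpha$.

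For $s\ge4$ we have $\kappa>1$. With $\varepsilon=4^{-l}$, the bound becomes $C(\alpha\varepsilon^{1-\kappa}+\varepsilon)$ in general and $C(\alpha\varepsilon^{1-\kappa}+\varepsilon^2)$ for bounded densities. Take $\varepsilon$ of order $\alpha^{1/\kappa}$ and $\alpha^{1/(\kappa+1)}$, respectively. □

We next determine the moduli of an individual model,

$$\omega_P(t):=\sup\{\Delta(P,Q):Q\in\mathcal P(\Xi),\ \alpha(P,Q)\le t\},\qquad\omega(t):=\sup_{P\in\mathcal P(\Xi)}\omega_P(t).$$

This is done under the following condition.

**(S)** For each $x\in X$ there is a partition of $\Xi$ into cells, on each of which

$$f_0(x,\cdot)=g-\sum_i|G_i|\tag{11}$$

with quadratics $g,G_i$. The coefficients and the numbers of cells, inequalities and summands are bounded uniformly in $x$.

Condition (S) holds if (9) splits into blocks with separate variables and constraints, where each block has at most one integer variable and that variable is binary. The continuous parts of the blocks are arbitrary. To see this, apply Lemma 2 to each block and use $2\min\{g,g'\}=g+g'-|g-g'|$.

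Call $(B,G)$ a *switch at $x$* if $B$ is one of these cells and $G$ is one of its functions $G_i$ that takes both signs on $B$. On $\operatorname{aff}B$ we can write

$$G=\|\ell^+\|^2-\|\ell^-\|^2,$$

where the $p^+$ components of $\ell^+$ and the $p^-$ components of $\ell^-$ together are linearly independent affine functions. By Sylvester's law, the numbers $p^\pm\ge1$ are well defined. The *type* of the switch is

$$(n,\nu):=(p^++p^--2,\ \min\{p^+,p^-\}-1).$$

At its smooth points, the quadric $\{G=0\}$ has $n$ nonzero principal curvatures, of which $\nu$ have the less frequent sign. The *dominant type* of a family of switches is found by first maximizing $n$ and then minimizing $\nu$. For the empty family it is $(0,0)$.

We write $\asymp$ for two-sided estimates up to positive constants as $t\downarrow0$.

**Theorem 2** *In the setting of Theorem 1, assume (S).*

*(i) Let $(n,\nu)$ be the dominant type of all switches at all $x\in X$. If $n\le2$, then $\omega(t)\le Lt$. If $n\ge3$, then*

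$$\omega(t)\asymp\Big(\frac t{|\log t|^\nu}\Big)^{2/n}.$$

*(ii) Let $P$ have a density that is bounded above and away from zero on $\Xi$. Let $(n,\nu)$ be the dominant type of the switches with $\dim B=s$. If $n\le2$, then $\omega_P(t)\le Lt$. If $n\ge3$, then*

$$\omega_P(t)\asymp\Big(\frac t{|\log t|^\nu}\Big)^{4/(n+2)}.$$

*If $n\ge3$ and a switch of this type with $\dim B=s$ occurs at some $x\in S(P)$, then $\sup\{|v(P)-v(Q)|:\alpha(P,Q)\le t\}$ has the same order.*

*Proof* Consider a switch $(B,G)$ of any type $(n,\nu)$. Work in isometric coordinates on $\operatorname{aff}B$ with origin in $B$. Replacing $G$ by $-G$ if necessary, assume $p^+\le p^-$. We obtain $\ell^\pm$ by orthogonally diagonalizing $G$ as a quadratic form in $(1,\xi)$. Their coefficients are then bounded uniformly in $x$.

Choose a component of $\ell^+$ and a component of $\ell^-$, each with a sign. Let $\ell_0$ be their sum and $\ell_1$ their difference. A fixed invertible linear map turns the other $n$ components into a vector $\ell'$ such that $G=\ell_0\ell_1-\Gamma(\ell')$, with $\Gamma$ as in (6). Where $\ell_0>0$, this reads

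$$G=\ell_0^2\,H\circ\Theta,\qquad\Theta:=(\ell_1,\ell')/\ell_0.\tag{12}$$

*Upper bounds.* Let $\alpha(P,Q)\le t$. By Lemma 1(ii), the terms of (11) that do not belong to a switch contribute at most $Ct$. In (ii), lower-dimensional cells also contribute at most $Ct$, since they have $P(B)=0$ and hence $Q(B)\le Ct$.

For a switch, discard the set $\{\ell^+=0,\ell^-=0\}$, on which $G=0$. Split the rest of $B$ into boundedly many cells, on each of which one of the above choices gives

$$\ell_0=\|\ell^+\|_\infty+\|\ell^-\|_\infty.$$

On such a cell $\Theta$ is bounded by a constant. Let $\tilde P,\tilde Q$ be the images under $\Theta$ of $\ell_0^2P,\ell_0^2Q$, restricted to this cell. Their masses are bounded, and $[\tilde P-\tilde Q]\le Ct$ by (4). By (12), the integral of $|G|$ over the cell with respect to $P-Q$ equals $\int|H|\,d(\tilde P-\tilde Q)$.

Proposition 3(i) bounds this by $Ct$ if $n\le2$. For $n\ge3$ take $\lambda=(t|\log t|^{-\nu})^{-2/n}$. Then $t\Lambda(\lambda)\asymp1$, and the bound is $C/\lambda$. The dominant type gives the largest of these orders, which proves the upper bound in (i).

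In (ii) we claim that $\tilde P(|H|\le\varepsilon)\le C\varepsilon$. It suffices to treat $\varepsilon\le1/4$. The inequality $|H\circ\Theta|\le\varepsilon$ implies

$$\big|\|\ell^+\|^2-\|\ell^-\|^2\big|\le2\varepsilon\big(\|\ell^+\|^2+\|\ell^-\|^2\big).$$

Here $\ell^\pm=D_\pm\eta_\pm$, where $(\eta_+,\eta_-,\eta_0)$ are orthonormal coordinates of $(1,\xi)$ and $D_\pm$ are positive diagonal matrices. The displayed inequality defines a cone in $\mathbb R^{s+1}$. If $\eta_-$, $\eta_0$ and the direction of $\eta_+$ are fixed, it confines $\|\eta_+\|$ to an interval of the form $[\tau,(1+C\varepsilon)\tau]$.

The cone therefore has volume at most $C\varepsilon$ inside a fixed ball containing $\{1\}\times\Xi$, uniformly in $D_\pm$. By the volume formula for pyramids, its section with $\{1\}\times\Xi$ has $s$-dimensional measure at most $C\varepsilon$. This proves the claim.

It follows that $\int(1+\lambda^2H^2)^{-1}d\tilde P\le C/\lambda$. Taking $\lambda=(t|\log t|^{-\nu})^{-2/(n+2)}$ in Proposition 3(i) gives the bound $C\lambda^{-2}$, as required.

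*Lower bounds.* Take a switch $(B,G)$ at $x$ of dominant type with $n\ge3$, and with $\dim B=s$ in case (ii). The set $\{\ell^+=0,\ell^-=0\}$ is empty or has codimension at least two, so it does not disconnect the relative interior of $B$. Hence $G$ has a zero $\xi^0$ in this relative interior at which some choice of $\ell_0$ is positive.

Complete $(\ell_0,\ell_1,\ell')$ by a vector $\ell''$ to a basis of the affine functions on $\operatorname{aff}B$. Then

$$(z,w,w')=(\ell_1,\ell',\ell'')/\ell_0$$

are projective coordinates near $\xi^0$. For every quadratic $p$, the function $p/\ell_0^2$ is a quadratic in these coordinates.

If $G_i/\ell_0^2$ vanishes on an open part of the graph $\{H=0\}$, it is divisible by $H$. Comparing degrees, $G_i$ is then a constant multiple of $G$. By moving $\xi^0$ slightly along the quadric, we may assume that all other $G_i$ are nonzero at $\xi^0$. Near $\xi^0$ in $\operatorname{aff}B$ we thus have $f_0(x,\cdot)=\tilde g-\theta|G|$, with a quadratic $\tilde g$ and a constant $\theta\ge1$.

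Take $\mu_\lambda$ from Proposition 3(ii), with $K$ a small fixed cube around the coordinates $(w,w')$ of $\xi^0$ and with $\lambda$ large. Transport it back to $B$ and multiply it by $\ell_0^{-2}$. The resulting measure $\mu'_\lambda$ annihilates quadratics. In particular it has total mass zero. Applying (4) to the inverse coordinate map, and using (12), we get

$$[\mu'_\lambda]\le C/\Lambda(\lambda),\qquad\int f_0(x,\xi)\,\mu'_\lambda(d\xi)=-\theta/\lambda.$$

The total variation of $\mu'_\lambda$ is bounded. So for a small fixed $\eta>0$, the measure $\eta\mu'_\lambda$ is a difference of two elements of $\mathcal P(\Xi)$. Their discrepancy is at most $t$ if $\lambda$ is a large constant multiple of $(t|\log t|^{-\nu})^{-2/n}$ and $t$ is small. This proves (i).

In (ii), $\mu'_\lambda$ has a density bounded by $C\lambda$. Thus $Q:=P+\eta\lambda^{-1}\mu'_\lambda$ is a probability measure for a small fixed $\eta$. It satisfies

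$$\alpha(P,Q)\le\frac C{\lambda\Lambda(\lambda)},\qquad\int f_0(x,\xi)(Q-P)(d\xi)=-\eta\theta\lambda^{-2}.$$

Take $\lambda$ to be a large constant multiple of $(t|\log t|^{-\nu})^{-2/(n+2)}$. If $x\in S(P)$, we also obtain $v(Q)\le v(P)-\eta\theta\lambda^{-2}$. □

One binary variable is enough to show that the Hölder exponents of Theorem 1 are optimal.

**Corollary 1** *Let $s\ge4$, $2\le\rho\le s$, $d=\min\{2\rho,s-1\}$ and $\nu=\max\{d-\rho,0\}$. There is a model on $\Xi=[0,1]^s$ with these values of $s$ and $\rho$, satisfying (B1)–(B3), for which $\Delta(P,Q)=|v(P)-v(Q)|$ and*

$$\omega(t)\asymp(t|\log t|^{-\nu})^{2/d},\qquad\omega_{P_0}(t)\asymp(t|\log t|^{-\nu})^{4/(d+2)},$$

*where $P_0$ is the uniform distribution. Neither of the exponents $2/d$ and $4/(d+2)$ in Theorem 1 can be increased, even for optimal values and with constants depending on $P$.*

*Proof* Let $X=\{0\}$. Put $i'=\rho+i$ for $i\le\nu$ and $i'=i$ for $\nu<i\le\rho$. Consider the second stage

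$$\min\Big\{\xi_sy+\sum_{i=1}^\rho\xi_i\bar y_i:\ \bar y_i+y\ge\xi_{i'},\ \bar y_i\ge0\ (i\le\rho),\ y\in\{0,1\}\Big\}.$$

It satisfies (B1)–(B3), and both ranks in the definition of $\rho$ have the prescribed value. Its optimal value is $\min\{\xi_s,\sum_i\xi_i\xi_{i'}\}$. So (S) holds with the single cell $\Xi$ and

$$2G=\xi_s-\sum_{i\le\nu}\xi_i\xi_{\rho+i}-\sum_{\nu<i\le\rho}\xi_i^2.$$

This function takes both signs on $\Xi$. We have $(p^+,p^-)=(\nu+1,\rho+1)$ if $\rho<s$, and $(p^+,p^-)=(1,s)$ if $\rho=s$. In both cases the type is $(d,\nu)$, and Theorem 2 gives the two moduli.

It remains to find a single $P$ at which no exponent above $2/d$ is valid. Choose pairs $P_j,Q_j$ with $\alpha(P_j,Q_j)\le2^{-j}$ and $\Delta(P_j,Q_j)\ge\omega(2^{-j})/2$. Put $\theta_j=1/(j(j+1))$ and $P=\sum_{j\ge1}\theta_jP_j$. The probability measure $Q=P+\theta_j(Q_j-P_j)$ satisfies $\alpha(P,Q)\le2^{-j}$ and $|v(P)-v(Q)|\ge2^{-j(2/d+o(1))}$. □

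The example in the introduction is the case $s=2\rho+1$, where $d=2\rho$ and $\nu=\rho$.

**Remark 1** For $s\ge2$, Theorem 1 cannot be obtained by improving the second inequality in (3). The uniform distribution on the cube has $N$-point approximations with $\alpha=O(N^{-1/2-1/(2s)}\sqrt{\log N})$ [8]. On the other hand, testing with the distance to the support shows that $\zeta_{2,\mathrm{ph}_k}$ is at least of order $N^{-1/s}$. Hence an estimate $\zeta_{2,\mathrm{ph}_k}\le C\alpha^\gamma$ requires $\gamma\le2/(s+1)$.

Two questions about logarithms remain open for models without (S). We do not know whether the logarithm in Theorem 1 is needed for $s=3$. Under (S) it is not, because $n\le s-1$. For $2\le\rho<s-1$, the bounds of Theorem 1 and Corollary 1 have the same exponents but differ by a power of $|\log t|$. We make no sharpness claim for the solution set estimate in (2).

## A Proof of Proposition 2

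The estimate is trivial for $|\lambda|\le1$, for $n=0$, and for lower-dimensional $\Pi$. By conjugation we may assume $\lambda\ge1$. We use induction on $\nu$.

Let $\nu=0$. After a translation and a dilation, it suffices to show that $|\int_\Pi e^{\mathrm i\|u\|^2}du|\le C$ for all polytopes with at most $M$ facets, regardless of their size and position.

We use the classical signed decomposition into Schläfli orthoschemes. For a face $F$ of $\Pi$, let $p_F$ be the point of $\operatorname{aff}F$ nearest to the origin. Almost everywhere in $\operatorname{aff}F$, the indicator of $F$ is a signed sum of indicators of the pyramids with apex $p_F$ over the facets of $F$. By iteration, $\mathbb 1_\Pi$ is almost everywhere a signed sum of at most $C$ indicators of simplices

$$\operatorname{conv}\{p_{F_n},\dots,p_{F_0}\},\qquad\Pi=F_n\supset\dots\supset F_0,\quad\dim F_i=i.$$

Here $p_{F_n}=0$, and the vectors $p_{F_{i-1}}-p_{F_i}$ are mutually orthogonal. In suitable orthonormal coordinates, each nondegenerate simplex of this kind is

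$$\{u:0\le u_i\le\theta_iu_{i-1},\ i=1,\dots,n\},\qquad u_0:=1,\quad\theta_i>0.$$

Its indicator equals $\prod_i(\mathbb 1_{\{u_i\ge0\}}-\mathbb 1_{\{u_i\ge\theta_iu_{i-1}\}})$ almost everywhere. Expanding the product gives $2^n$ sets of the form $p+K$, where $p\in\mathbb R^n_+$ and $K\subseteq\mathbb R^n_+$ is a cone. For real $z>0$,

$$\int_{p+K}e^{-z\|u\|^2}du=z^{-n/2}e^{-z\|p\|^2}\int_Ke^{-\|u\|^2-2\sqrt z\,\langle p,u\rangle}du.$$

Both sides are holomorphic for $\operatorname{Re}z>0$, so the identity holds on this half-plane. Since $\langle p,u\rangle\ge0$ on $K$ and $\operatorname{Re}\sqrt z>0$, the right side has modulus at most $(\pi/|z|)^{n/2}$. Summation gives $|\int_\Pi e^{-z\|u\|^2}du|\le C|z|^{-n/2}$. As $\Pi$ is bounded, we may let $z\to-\mathrm i$.

Now let $\nu\ge1$. Write $\Gamma(w)=a_\nu b_\nu+\tilde\Gamma(\tilde w)$, where $\tilde\Gamma$ has the parameters $(n-2,\nu-1)$. Put $R:=\lambda^{-(n-2)/2}\log^{\nu-1}(2+\lambda)$. For fixed $a_\nu$, the phase is

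$$\eta b_\nu+\lambda\tilde\Gamma(\tilde w)+\tilde\ell(\tilde w),\qquad\eta=\lambda a_\nu+\eta_0,$$

where $\tilde\ell$ is affine and $\eta_0$ is the coefficient of $b_\nu$ in $\ell$. We estimate the integral over the corresponding section of $\Pi$ in two ways.

First, fixing $b_\nu$ and using the induction hypothesis gives the bound $CR$.

Second, for $\eta\ne0$, integration in $b_\nu$ gives $(\mathrm i\eta)^{-1}$ times a signed sum of integrals over projected facets of the section. On each such facet $b_\nu$ is an affine function of $\tilde w$, so only the affine part of the phase changes. The induction hypothesis is uniform in this part and gives the bound $CR/|\eta|$.

The full integral is therefore at most

$$CR\int_{-M}^M\min\{1,|\lambda a_\nu+\eta_0|^{-1}\}\,da_\nu\le CR\,\frac{\log(2+\lambda)}\lambda.\qquad\square$$
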